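# GREEDY MATRICES WITH ARBITRARY SIGNS, WITH AND WITHOUT BOX CONSTRAINTS

Claude

*Autonomous unpublished manuscript*

**Abstract.** A matrix $A$ is *box-greedy* if the lexicographically largest solution of every feasible system $Ax\le b$, $0\le x\le h$, maximizes $c^Tx$ for all $c_1\ge\dots\ge c_n\ge0$. Faigle, Hoffman, and Kern characterized the nonnegative box-greedy matrices by forbidden submatrices. We give such a characterization for all real matrices and determine, for each $c\ge0$, the exact worst-case loss per unit of each greedy step. We also determine this loss without box constraints, provided the feasible regions are bounded. For nonnegative $A$ without zero columns and $c\ge0$, this yields a criterion for the greedy algorithm to solve the program and its dual for every $b\ge0$, which answers a question of the same authors. Without box constraints and with $c=\mathbf 1$, recognition is coNP-complete already for $(0,1,2)$-matrices.

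**Key words.** greedy algorithm, linear program, inverse-nonnegative matrix

**AMS subject classifications.** 90C27, 90C05

## 1. Introduction

A linear program with ordered variables has a natural candidate solution: make the first variable as large as possible, then the second, and so on. Classical results on the optimality of this solution are those of Hoffman (1963) for transportation problems and Edmonds (1970) for polymatroids. We are concerned with conditions that guarantee optimality for every right-hand side.

Hoffman, Kolen, and Sakarovitch (1985) studied this question for $(0,1)$-matrices and the program

$$\max c^Tx\quad\text{s.t.}\quad Ax\le b,\quad 0\le x\le h. \tag{1.1}$$

Faigle, Hoffman, and Kern (1996) extended their result to nonnegative matrices. They proved that $A\ge0$ is box-greedy exactly when $\sum 1/d_t\le1$ for every submatrix that takes the form $[\mathbf 1\,|\operatorname{diag}(d)]$, $d>0$, after its rows are scaled and permuted. They also asked about the program

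$$\max c^Tx\quad\text{s.t.}\quad Ax\le b,\quad x\ge0. \tag{1.2}$$

Hoffman (1992) had characterized the $(0,1)$-matrices for which (1.2) with $c=\mathbf 1$ and its dual are solved greedily for all $b$. The extension to nonnegative matrices was left open.

Related work is geometric. Faigle, Kern, and Peis (2012) express greedy optimality on set systems as the concavity of a functional, and Hirai (2005) connects greedy algorithms with regular triangulations. Concavity on a regular triangulation can be tested by wall inequalities, or by the primitive inequalities of Batyrev (1991); see Cox and von Renesse (2009). The existence of a finite test for (1.2) is therefore not new. Our aim is to find inequalities that are indexed by explicit submatrices and whose violation measures the loss of the algorithm exactly.

In §2 we remove nonnegativity from the theorem of Faigle, Hoffman, and Kern. Diagonal matrices are replaced by matrices that have a nonnegative inverse up to the signs of their columns. For each $c\ge0$, these submatrices determine the worst loss of each greedy step. For $A\ge0$, they also give the exact approximation ratio. In §3 we find the worst loss for (1.2), assuming bounded feasible regions, and deduce the extension of Hoffman's result to nonnegative matrices. In §4 we obtain some polynomial recognition algorithms and show that, for (1.2) with $c=\mathbf 1$, recognition becomes coNP-complete as soon as the entry 2 is allowed.

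## 2. Box-greedy matrices

Let $A\in\mathbb R^{m\times n}$, and let $b,h$ be such that (1.1) is feasible. The *greedy solution* $x^*$ is defined by

$$x_k^*=\max\{x_k\mid x\text{ feasible},\ x_t=x_t^*\text{ for }t<k\},\qquad k=1,\dots,n.$$

If $A\ge0$, the coordinates after the $k$th may be set to zero in this maximum, which gives the usual algorithm. Corollary 2 treats that simpler rule for real $A$. We call $c$ *admissible* if $c_1\ge\dots\ge c_n\ge0$. For a vector $u$, we write $u^+=\max(u,0)$ and $u^-=u^+-u$.

Let $v_k$ be the optimal value when $x_1,\dots,x_k$ are fixed at their greedy values. The *loss* of step $j$ is $\ell_j=v_{j-1}-v_j\ge0$. Given $A$ and $c$, the *defect* $\delta_j$ is the least $\delta\ge0$ such that $\ell_j\le\delta x_j^*$ for all feasible right-hand sides. The defects will turn out to be finite. Thus

$$v_0-c^Tx^*=\sum_j\ell_j\le\sum_j\delta_jx_j^*, \tag{2.1}$$

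and $x^*$ is always optimal if and only if all defects vanish.

Let $B=[a\,|\,M]$ be a $k\times(k+1)$ submatrix of $A$, with $k\ge1$. Denote the index of its leading column by $j$ and the set of its other column indices by $T$. We call $B$ *quasi-monotone* if $M$ is nonsingular, the vector $\lambda=M^{-1}a$ of *multipliers* has no zero entry, and

$$\operatorname{diag}(\lambda)\,M^{-1}\ge0. \tag{2.2}$$

Its *weight* is $w(B)=\sum_{t\in T}c_t\lambda_t$. For example,

$$\begin{pmatrix}1&1&0\\0&-1&1\end{pmatrix}\quad\text{and}\quad\begin{pmatrix}1&1&0\\0&-1&-1\end{pmatrix}$$

are quasi-monotone, with multipliers $(1,1)$ and $(1,-1)$.

We call $B$ *quasi-diagonal* if $a>0$ and $M$ is a row permutation of a diagonal matrix with positive diagonal. For $B\ge0$ the two notions coincide. Indeed, if $B\ge0$ is quasi-monotone, then $M^{-1}M=I$ shows that each row of $M^{-1}$ has a positive entry. So $\lambda>0$ and $M^{-1}\ge0$, and a nonnegative matrix with nonnegative inverse is a permuted diagonal matrix. The converse is immediate.

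We begin with a lower bound on the defect.

**LEMMA 1.** *If $B$ is quasi-monotone with leading column $j$, there are $b,h$ for which $x_j^*=1$ and $\ell_j\ge w(B)-c_j$.*

*Proof.* Put $h_j=1$, $h_t=|\lambda_t|$ for $t\in T$, and $h_t=0$ otherwise. Let $b$ equal $M\lambda^+=a+M\lambda^-$ on the rows of $B$, and make it so large elsewhere that the other rows are redundant. Both $(x_j,x_T)=(0,\lambda^+)$ and $(1,\lambda^-)$ are feasible, so $x_j^*=1$.

Every feasible $x$ with $x_j=1$ satisfies $M(x_T-\lambda^-)\le0$. By (2.2), $\lambda_t(x_t-\lambda_t^-)\le0$ for $t\in T$. Together with $0\le x_t\le|\lambda_t|$, this forces $x_T=\lambda^-$. Comparing the two solutions gives $\ell_j\ge w(B)-c_j$. $\square$

For a set $R$ of rows, a set $T\subseteq\{j+1,\dots,n\}$, and signs $\sigma_t=\pm1$, consider the system

$$A_{RT}\lambda\ge A_{Rj},\qquad \sigma_t\lambda_t\ge0\quad(t\in T). \tag{2.3}$$

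The sets $R$ and $T$ may be empty. The following upper bound adapts the exchange argument of Faigle, Hoffman, and Kern.

**PROPOSITION 1.** *Fix $j$ and $\Delta\ge0$. If every solvable system (2.3) has a solution with $\sum c_t\lambda_t\le c_j+\Delta$, then $\delta_j\le\Delta$.*

*Proof.* Among the feasible vectors that agree with $x^*$ before position $j$, choose $\bar x$ to maximize $c^Tx+\Delta x_j$ and, subject to this, $x_j$.

Suppose $\bar x_j<x_j^*$. Let $R$ consist of the rows that are tight at $\bar x$, let $T=\{t>j\mid\bar x_t\ne x_t^*\}$, and let $\sigma_t$ be the sign of $\bar x_t-x_t^*$. Then $(\bar x-x^*)_T/(x_j^*-\bar x_j)$ solves (2.3), so there is a solution $\lambda$ as in the hypothesis.

Increase $\bar x_j$ by a small $\varepsilon>0$ and subtract $\varepsilon\lambda$ from $\bar x_T$. The tight rows remain satisfied by (2.3). The bounds remain satisfied because every coordinate that changes moves toward $x^*$. The value of $c^Tx+\Delta x_j$ does not decrease, contrary to the choice of $\bar x$.

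Hence $\bar x_j=x_j^*$, and $v_{j-1}\le c^T\bar x+\Delta\bar x_j\le v_j+\Delta x_j^*$. $\square$

The two bounds meet.

**THEOREM 1.** *Let $A$ be a real matrix and let $c\ge0$. The defects of (1.1) are*

$$\delta_j=\max\Big\{0,\ \max_B\,\big(w(B)-c_j\big)\Big\}, \tag{2.4}$$

*where $B$ ranges over the quasi-monotone submatrices with leading column $j$. In particular, $A$ is box-greedy if and only if the multipliers of every quasi-monotone submatrix, taken in column order, satisfy*

$$\lambda_1+\dots+\lambda_p\le1\qquad(p=1,\dots,k).$$

*Proof.* Let $\Delta$ be the right side of (2.4). Lemma 1 gives $\delta_j\ge\Delta$. Suppose the hypothesis of Proposition 1 fails. Then some system (2.3) is solvable and all its solutions satisfy

$$\sum_{t\in T}c_t\lambda_t>c_j+\Delta. \tag{2.5}$$

Delete elements of $R$ and $T$ until the system is minimal with this property. Since $c_j+\Delta\ge0$, the set $T$ is nonempty.

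No solution has a coordinate $\lambda_t=0$, since otherwise $t$ could be deleted. Thus the convex set

$$P=\{\lambda\in\mathbb R^T\mid A_{RT}\lambda\ge A_{Rj}\}$$

meets the orthant given by $\sigma$ but avoids its boundary. It therefore lies in the interior of that orthant.

In particular, $P$ contains no line, and $\sum c_t\lambda_t$ is bounded below on $P$. Take an optimal basis for minimizing this function over $P$. It is a set of $|T|$ linearly independent rows that by themselves give the same minimum. These rows still imply (2.5), so by minimality they are all of $R$. Hence $M=A_{RT}$ is nonsingular and

$$P=\{\lambda^0+M^{-1}u\mid u\ge0\},\qquad \lambda^0=M^{-1}A_{Rj}.$$

Because $P$ lies in the open orthant, $\lambda^0$ has sign vector $\sigma$ and $\operatorname{diag}(\sigma)M^{-1}\ge0$. So $B=[A_{Rj}\,|\,M]$ is quasi-monotone. By (2.5), $w(B)>c_j+\Delta$, a contradiction. This proves (2.4).

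The inequalities $w(B)\le c_j$ are linear in $c$, and the admissible vectors are the nonnegative combinations of the vectors $(1,\dots,1,0,\dots,0)$. This gives the last assertion. $\square$

For $A\ge0$, the last assertion is the theorem of Faigle, Hoffman, and Kern. Formula (2.4) shows in addition that their sums $\sum1/d_t$ determine the approximation ratio. The upper bound is a continuous analogue of Mestre's (2006) bound for extendible systems.

**COROLLARY 1.** *Let $A\ge0$. The least $\rho\ge1$ such that $v_0\le\rho\,c^Tx^*$ for all $b,h\ge0$ and all admissible $c$ is $\max\{1,\max_B\sum_t\lambda_t\}$, where $B$ ranges over the quasi-diagonal submatrices of $A$.*

*Proof.* With this value of $\rho$, formula (2.4) gives $\delta_j\le(\rho-1)c_j$, and (2.1) applies. Conversely, for $c=\mathbf 1$ the instance in Lemma 1 has greedy value 1 and optimal value at least $\sum\lambda_t$. $\square$

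For real $A$ and $b,h\ge0$, one may also use the *myopic rule*, which maximizes $x_k$ while holding all later variables at zero.

**COROLLARY 2.** *For a real matrix $A$, the myopic rule solves (1.1) for all $b,h\ge0$ and all admissible $c$ if and only if*

(M1) *no row has a positive entry to the left of a negative entry, and*

(M2) $\sum\lambda_t\le1$ *for every submatrix $[a\,|\,M]$ with $M$ nonsingular, $M^{-1}\ge0$, and $\lambda=M^{-1}a>0$.*

*Proof.* Suppose $a_{ij}>0>a_{ik}$ with $j<k$. Take $b_i=0$ and $h_j=h_k=1$, with all other upper bounds zero and all other rows redundant. The myopic rule sets $x_j=0$, although $x_j>0$ is possible. It therefore fails when $c$ consists of $j$ ones followed by zeros. So (M1) is necessary.

Assume (M1) and $b\ge0$. Replacing a final segment of a feasible vector by zeros preserves feasibility: in each row, either all removed terms are nonnegative or all remaining terms are nonpositive. Hence the myopic rule produces $x^*$.

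Given a submatrix as in (M2), put $z=M^{-1}a^-\ge0$. Modify the instance of Lemma 1 by taking $h_T=z+\lambda$ and $b=a^+$ on the rows of the submatrix. Both $(1,z)$ and $(0,z+\lambda)$ are feasible, and $x_j=1$ forces $x_T\le z$. Optimality for $c=\mathbf 1$ thus requires $\sum\lambda_t\le1$.

Conversely, assume (M2) and let $c$ be admissible. In the proof of Proposition 1, we may replace $x^*$ by the feasible vector $(x_1^*,\dots,x_j^*,0,\dots,0)$. Only systems with all $\sigma_t=1$ are then needed. If one of them violated the hypothesis for $\Delta=0$, the proof of Theorem 1 would give a submatrix with $\lambda>0$, $M^{-1}\ge0$, and $w(B)>c_j$. This contradicts (M2), so all losses vanish. $\square$

## 3. Greedy matrices without box constraints

We turn to (1.2), defining $x^*$, $\ell_j$, and $\delta_j$ as before. Greediness no longer passes to submatrices. For instance, if $A$ is any $(0,1)$-matrix without zero columns, the greedy algorithm succeeds on $[I\,|\,A]$ for all admissible $c$. A criterion must therefore take the surroundings of a submatrix into account.

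Assume throughout this section that the feasible regions are bounded, that is,

$$Ax\le0,\ x\ge0\quad\Longrightarrow\quad x=0. \tag{3.1}$$

Let $a_1,\dots,a_{n+m}$ be the columns of $[A\,|\,I]$, and put $c_t=0$ for $t>n$. These columns generate the cone $K$ of feasible right-hand sides. By (3.1), no nontrivial nonnegative combination of them vanishes, so $K$ is pointed. Let the rows of $Z$ be inner normals of the facets of $K$, and form the nonnegative *slack matrix*

$$S=Z\,[A\,|\,I].$$

If $A\ge0$, then $K=\mathbb R^m_+$ and we take $S=[A\,|\,I]$.

For $b\in K$, let $\varphi(b)$ be the optimal value of (1.2), $\gamma(b)$ the greedy value, and $F(b)$ the smallest face of $K$ containing $b$. Every nonnegative representation of $b$ uses only columns in $F(b)$. The greedy solution obeys the recursion

$$b^0=b,\qquad x_k^*=\max\{\xi\mid b^{k-1}-\xi a_k\in K\},\qquad b^k=b^{k-1}-x_k^*a_k.$$

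Indeed, this recursion gives $F(b^k)\subseteq F(b^{k-1})$ and $a_k\notin F(b^k)$. So no representation of $b^k$ uses any of $a_1,\dots,a_k$, and the representations of $b^k$ are exactly the feasible completions of $(x_1^*,\dots,x_k^*)$. It also follows that

$$\ell_j=\varphi(b^{j-1})-\varphi(b^j)-c_jx_j^*. \tag{3.2}$$

Let $B$ be a quasi-diagonal submatrix of $S$ with leading column $j\le n$, other columns $T$, and multipliers $\lambda_t$. Define its *remainder* by

$$r_B=\sum_{t\in T}\lambda_ta_t-a_j.$$

We call $B$ *active* if $r_B\in K$ and none of $a_1,\dots,a_{j-1}$ lies in $F(a_j+r_B)$.

**LEMMA 2.** *Let $B$ be active and let $b=a_j+r_B$. Then $x_j^*=1$ and*

$$\gamma(b)=c_j+\gamma(r_B),\qquad\varphi(b)\ge w(B),\qquad \ell_j\ge w(B)-c_j-\varphi(r_B).$$

*Proof.* Since $B$ is active, $x_1^*=\dots=x_{j-1}^*=0$ and $x_j^*\ge1$. The facet normal belonging to any row of $B$ vanishes on $r_B$ and is positive on $a_j$. Hence $x_j^*=1$ and $b^j=r_B$, which gives the formula for $\gamma(b)$. The representation $b=\sum\lambda_ta_t$ gives $\varphi(b)\ge w(B)$. Now apply (3.2). $\square$

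For a face $F$ of $K$, let $Q(F)$ be the polyhedron of linear functionals $y$ on $\operatorname{span}F$ that satisfy $y(a_t)\ge c_t$ whenever $a_t\in F$. These columns generate $F$, so $Q(F)$ contains no line. By duality,

$$\varphi(u)=\min\{y(u)\mid y\text{ a vertex of }Q(F)\}\qquad(u\in F). \tag{3.3}$$

The next estimate is of a kind familiar from primal-dual algorithms (cf. Bertsimas and Teo (1998)).

**PROPOSITION 2.** *If $x_j^*=0$, then $\ell_j=0$. Otherwise $a_j$ is the first column in $F=F(b^{j-1})$, and $\ell_j\le(y(a_j)-c_j)x_j^*$ for some vertex $y$ of $Q(F)$.*

*Proof.* The first assertion follows from (3.2). If $x_j^*>0$, then $F$ contains $a_j$ and $b^j$, and we have seen that it contains no earlier column. Choose $y$ attaining (3.3) for $u=b^j$. Then $\varphi(b^{j-1})\le y(b^{j-1})=\varphi(b^j)+x_j^*y(a_j)$. $\square$

We now show that the worst vertex in Proposition 2 produces an active submatrix.

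**THEOREM 2.** *Let $A$ be a real matrix satisfying (3.1), and let $c\in\mathbb R^n$. The defects of (1.2) are*

$$\delta_j=\max\Big\{0,\ \max_B\,\big(w(B)-c_j-\varphi(r_B)\big)\Big\}, \tag{3.4}$$

*where $B$ ranges over the active submatrices of $S$ with leading column $j$. The greedy solution is optimal for every $b\in K$ if and only if every active $B$, with leading column $j$, satisfies*

$$w(B)\le c_j+\gamma(r_B). \tag{3.5}$$

*Proof.* Let $\Delta$ be the right side of (3.4). Lemma 2 gives $\delta_j\ge\Delta$. Fix $b$ with $x_j^*>0$. We must prove that $\ell_j\le\Delta x_j^*$.

Both sides are continuous in $c$, because neither the greedy solution nor the set of active submatrices depends on $c$. Up to scaling, there are finitely many minimal dependencies $\sum g_ta_t=0$, and each involves a column of $A$. We may therefore assume that $\sum g_tc_t\ne0$ for all of them. Then, for every linear functional $y$, the columns with $y(a_t)=c_t$ are linearly independent.

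Put $F=F(b^{j-1})$, and choose $y$ to maximize $y(a_j)$ among the *vertices* of $Q(F)$. By Proposition 2, it suffices to show that $y(a_j)-c_j\le\Delta$. So assume $y(a_j)>c_j$. The set

$$D=\{t\mid a_t\in F,\ y(a_t)=c_t\}$$

indexes a basis of $\operatorname{span}F$, and all its elements exceed $j$. Let $(z_t)_{t\in D}$ be the dual basis, and write

$$a_j=\sum_{t\in D}\lambda_ta_t,\qquad\lambda_t=z_t(a_j),\qquad T=\{t\in D\mid\lambda_t>0\}.$$

The set $T$ is nonempty, because no nontrivial nonnegative combination of columns vanishes.

Let $t\in T$. Since $y$ is a nondegenerate vertex, an edge of $Q(F)$ leaves it in direction $z_t$. The value at $a_j$ increases along this edge, so the edge cannot end in another vertex. It is thus a ray, which means that $z_t\ge0$ on $F$.

Since $z_t$ vanishes on all basis vectors but one, it defines a facet $F_t$ of $F$. As a face of $K$, the cone $F_t$ is an intersection of facets of $K$, and one of these does not contain $F$. The corresponding row of $Z$ restricts on $\operatorname{span}F$ to a positive multiple of $z_t$.

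Choose one such row for each $t\in T$. Together with the columns $\{j\}\cup T$, these rows form a quasi-diagonal submatrix $B$ of $S$ with multipliers $\lambda_t$. Its remainder is

$$r_B=\sum_{t\in D\setminus T}(-\lambda_t)a_t\in F.$$

Also $a_j+r_B\in F$, and $F$ contains no column before $a_j$. So $B$ is active. Finally, by (3.3),

$$w(B)=\sum_{t\in T}\lambda_ty(a_t)=y(a_j)+y(r_B)\ge y(a_j)+\varphi(r_B).$$

This proves (3.4).

Condition (3.5) is necessary by Lemma 2. It is sufficient by (3.4), because $\gamma\le\varphi$. $\square$

For nonnegative matrices, the criterion can be stated in terms of $A$ alone, and it also governs the dual program

$$\min y^Tb\quad\text{s.t.}\quad y^TA\ge c^T,\quad y\ge0. \tag{3.6}$$

Let $A\ge0$ have no zero column, so that (3.1) holds. The greedy algorithm can then be run as follows. Start with $x=0$ and the set $U$ of all rows. While some column of $A$ is supported in $U$, take the first such column $j$ and raise $x_j$ as far as feasibility allows. Then choose a tight row $i$ with $a_{ij}>0$, record the *pivot* $(i,j)$, and remove $i$ from $U$.

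The pivots $(i_1,j_1),\dots,(i_q,j_q)$ satisfy $a_{i_sj_t}=0$ for $t>s$. Back substitution therefore gives a unique vector $y^*$ supported on the pivot rows with $y^{*T}a_{j_s}=c_{j_s}$ for all $s$. We call it the *dual greedy solution*. Since the pivot rows are tight, $y^{*T}b=c^Tx^*$.

For a submatrix $B$ of $A$, let $U_B$ be the union of the supports in $A$ of the columns of $B$.

**THEOREM 3.** *Let $A\ge0$ have no zero column, and let $c\ge0$. The following are equivalent.*

(i) *The greedy solution solves (1.2) for every $b\ge0$.*

(ii) *For every $b\ge0$ and every choice of pivots, $x^*$ solves (1.2) and $y^*$ solves (3.6).*

(iii) *Every quasi-diagonal submatrix $B$ of $A$, with leading column $j$, has at least one of the following properties:*

- (a) *some column before $j$ is supported in $U_B$;*
- (b) $w(B)\le c_j+\gamma(r_B^+)$.

*The equivalence remains valid with $\varphi$ in place of $\gamma$ in* (b).

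*Proof.* Assume (i), and suppose (a) fails for $B$. The vector $b=a_j+r_B^+$ has support $U_B$, and $r_B$ vanishes on the rows of $B$. Hence $x_1^*=\dots=x_{j-1}^*=0$, $x_j^*=1$, and $\gamma(b)=c_j+\gamma(r_B^+)$. Since $b\ge\sum\lambda_ta_t$, optimality gives (b). The version with $\varphi$ follows as well.

Now assume (iii), in the weaker version with $\varphi$, and let $B'$ be an active submatrix of $[A\,|\,I]$ with leading column $j$. We show that $w(B')\le c_j+\varphi(r_{B'})$, so that (i) follows from (3.4). If all other columns of $B'$ come from $I$, then $w(B')=0$ and this is clear.

Otherwise, delete the columns coming from $I$ together with their rows. This leaves a quasi-diagonal submatrix $B$ of $A$ with the same weight. In a deleted row $i$, the vector $r_{B'}$ has entry 0 and $r_B$ has entry $-a_{ij}$. In all other rows they agree. Since $r_{B'}\ge0$, we obtain $r_{B'}=r_B^+$. Thus $a_j+r_{B'}$ has support $U_B$, and (a) fails because $B'$ is active. So (b) gives the required inequality.

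It remains to show that (i) implies (ii). Given the pivots of a run, put

$$b'=\sum_{s=1}^qa_{j_s}+\sum_{i\notin\{i_1,\dots,i_q\}}a_{n+i}.$$

By induction on $s$, using $a_{i_sj_t}=0$ for $t>s$, the algorithm can use the same pivots on $b'$, and it sets every $x_{j_s}=1$. All nonpivot rows remain slack. This solution is optimal by (i), so complementary slackness forces every optimal dual solution for $b'$ to equal $y^*$. Hence $y^*$ is feasible for (3.6), and $y^{*T}b=c^Tx^*$ proves (ii). $\square$

With $c=\mathbf 1$, Theorem 3 is the extension of Hoffman's (1992) characterization to nonnegative matrices.

It also contains the theorem of Faigle, Hoffman, and Kern. Append the rows of an identity matrix to $A$. These rows occur in no quasi-diagonal submatrix, and they prevent (a) from holding. Moreover, $\gamma(r_B^+)=0$, since the columns in $T$ are blocked by the rows of $B$ and all other columns by the new rows. So (iii) reduces to $w(B)\le c_j$.

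## 4. Recognition complexity of greedy matrices

We first extend the forbidden submatrices of Hoffman, Kolen, and Sakarovitch to $(0,\pm1)$-matrices. The list is finite and hence gives a polynomial test.

**COROLLARY 3.** *Let $A$ be a $(0,\pm1)$-matrix. The myopic rule solves (1.1) for all $b,h\ge0$ and all admissible $c$ if and only if $A$ contains, up to the order of the rows, none of the submatrices*

$$\begin{pmatrix}1&-1\end{pmatrix},\qquad\begin{pmatrix}1&1&0\\1&0&1\end{pmatrix},\qquad\begin{pmatrix}1&1&0\\0&-1&1\end{pmatrix}.$$

*Proof.* Excluding the first matrix is condition (M1), and the other two violate (M2). Conversely, suppose (M1) holds and $[a\,|\,M]$ violates (M2). Number the columns of $M$ by $1,\dots,k$. Since $MM^{-1}=I$ and $M^{-1}\ge0$, every row of $M$ has a positive entry.

For each $t$, some row of $M$ has its only positive entry in column $t$. Otherwise, by (M1), the last nonzero entry outside column $t$ would be 1 in every row. The vector with $u_t=-1$ and $u_s=2^s$ for $s\ne t$ would then satisfy $Mu>0$, contradicting $M^{-1}\ge0$.

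By (M1), $M$ is therefore lower triangular after a row permutation, with ones on the diagonal and entries 0 or $-1$ below it. Since $\lambda_1>0$, the first row of $[a\,|\,M]$ is $(1,1,0,\dots,0)$ and $\lambda_1=1$. So $k\ge2$. By $\lambda_2>0$ and (M1), the second row begins with $(1,0,1)$ or $(0,-1,1)$. $\square$

For sparse matrices, Theorem 3 also allows us to find a successful order of the columns. The method follows the construction of Monge sequences by Alon, Cosares, Hochbaum, and Shamir (1989).

**COROLLARY 4.** *Fix $s$. Let $A\ge0$ and $c\ge0$ be rational, with between 1 and $s$ nonzero entries in each column of $A$. In polynomial time one can test condition* (i) *of Theorem 3, and find a column order satisfying it or show that none exists.*

*Proof.* Disregarding the order, list all $B$ that are quasi-diagonal when a designated column $j$ is put first and that satisfy $w(B)>c_j+\varphi(r_B^+)$. Each has at most $s$ rows, so the list can be computed in polynomial time. By Theorem 3, an order succeeds exactly when, for each listed $B$, some column supported in $U_B$ precedes $j$.

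Repeatedly append an unplaced column whose requirements are met by the columns already placed. If a successful order exists, its first unplaced column is always eligible. $\square$

Now let $c=\mathbf 1$. In the $(0,1)$ case, which is the case treated by Hoffman (1992), it suffices to check (iii) for submatrices with two rows. Recognition is therefore polynomial. We include the argument for comparison.

Suppose these checks succeed. Call $Y\subseteq U$ a *transversal* for $U$ if it meets every column supported in $U$, and let $j$ be the first such column. A minimal transversal $Y$ meets column $j$ exactly once. Otherwise, minimality gives two later columns supported in $U$ that each meet $Y$ in a single row, the two rows being distinct and in the support of $a_j$. The resulting $B$ has $w(B)=2$ and $\gamma(r_B^+)=0$, and it violates (iii).

By induction on $|U|$, every $b\ge0$ supported in $U$ now has a transversal $Y$ with $\sum_{i\in Y}b_i\le\gamma(b)$. If no column is supported in $U$, take $Y=\emptyset$. Otherwise make one pivot, add the pivot row to the transversal obtained for the residual vector, and pass to a minimal transversal. Taking $U$ to be all rows gives optimality by weak duality.

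One further value for the entries makes the problem hard. This contrasts with nonnegative box-greedy matrices, which Faigle, Hoffman, and Kern recognize in polynomial time for every fixed finite set of entries.

*Instance.* A $(0,1,2)$-matrix $A$ without zero columns.

*Question.* Does the greedy algorithm solve (1.2) with $c=\mathbf 1$ for every $b\ge0$?

**THEOREM 4.** *This problem is coNP-complete.*

*Proof.* A submatrix violating (iii) is a polynomially checkable certificate of failure. For hardness, we reduce from the NP-complete problem of deciding whether the stability number $\alpha(G)$ of a nonempty graph $G=(V,E)$ exceeds a given $k\le|V|$ (Garey and Johnson (1979)). By adding isolated vertices and increasing $k$ by their number, we may assume that

$$2|E|+k=2^L,\qquad L\ge1.$$

The matrix has *chain rows* $1,\dots,L$. It also has *graph rows*, one for each vertex $v$ and one for each pair $(e,v)$ with $v\in e\in E$. Its columns, in order, are as follows, with all unspecified entries zero.

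1. A column $a_0$ with ones in all graph rows.
2. For each edge $e=uv$, a column $a_e$ with ones in rows $(e,u)$ and $(e,v)$ and in chain rows $1,\dots,L-1$.
3. For each vertex $v$, a column $a_v$ with ones in row $v$, in all rows $(e,v)$, and in all chain rows.
4. Columns $g_L,\dots,g_1$, where $g_l$ has ones in chain rows $1,\dots,l-1$ and the entry 2 in chain row $l$.

We claim that the answer is yes exactly when $\alpha(G)\le k$.

Suppose first that $G$ has a stable set of size $k+1$. For each edge $e$, choose an end $v(e)$ outside this set. Let $W$ be the set of vertices never chosen, so that $|W|>k$. Define

$$y_l=2^{-l},\qquad y_{(e,v(e))}=2^{1-L},\qquad y_v=2^{-L}\quad(v\in W),$$

with all other coordinates zero. Then $y^TA\ge\mathbf 1^T$, with equality for all $g_l$, all $a_e$, and all $a_v$ with $v\in W$. However,

$$y^Ta_0=2^{-L}(2|E|+|W|)>1.$$

Let $b$ be the sum of the columns with equality and of the unit vectors of the rows where $y$ vanishes. Then $b>0$ and $\varphi(b)\ge y^Tb$. The greedy algorithm gives $a_0$ a positive coefficient, so $\mathbf 1^Tx^*<y^TAx^*\le y^Tb$. It thus fails.

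Now suppose $\alpha(G)\le k$. Let $U$ be a set of rows, let $a$ be the first column of $A$ supported in $U$, and let $y$ be a vertex of $Q(\mathbb R_+^U)$, extended by zeros outside $U$. By Proposition 2, it suffices to rule out $y^Ta>1$. Assume that this inequality holds.

Call a column $a'$ of $A$ *tight* if it is supported in $U$ and $y^Ta'=1$. All tight columns come after $a$. We have $y\ge0$, and since $y$ is a vertex, every row with $y_i>0$ meets a tight column.

Put $\theta_l=1-y_1-\dots-y_l$, with $\theta_0=1$. All $\theta_l$ are nonnegative. Indeed, if $l$ is the last chain row with $y_l>0$, a tight column meeting it has entries at least 1 in chain rows $1,\dots,l$. Furthermore, the constraint $y^Tg_l\ge1$ gives

$$\theta_l\le\tfrac12\theta_{l-1}\qquad\text{whenever chain rows }1,\dots,l\text{ lie in }U. \tag{4.1}$$

If $a=g_l$, no later column meets chain row $l$. So $y_l=0$ and $y^Ta=1-\theta_{l-1}\le1$. If $a=a_v$, no later column meets its graph rows, so $y^Ta=1-\theta_L\le1$.

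If $a=a_e$ and $y_{(e,v)}>0$, then $a_v$ must be tight. By (4.1), $y_{(e,v)}\le\theta_L\le\theta_{L-1}/2$. The two graph rows of $a_e$ thus contribute at most $\theta_{L-1}$, and again $y^Ta\le1$.

Finally, let $a=a_0$. Let $W$ be the set of vertices whose columns are tight, and let $p$ be the number of edges inside $W$. Every graph row with $y_i>0$ meets a tight vertex column or the tight column of an edge not inside $W$. By (4.1), the sum of $y$ over the graph rows of such a column is $\theta_L\le2^{-L}$ or $\theta_{L-1}\le2^{1-L}$, respectively. Since $|W|-p\le\alpha(G)\le k$,

$$y^Ta_0\le2^{-L}\big(|W|+2(|E|-p)\big)\le2^{-L}(k+2|E|)=1.$$

Every case contradicts $y^Ta>1$. $\square$

## 5. Remarks and open problems

When $A$ has negative entries, computing the greedy solution may itself require linear programming, and the slack matrix of Theorem 2 may have exponentially many rows. Theorems 1 and 3 avoid the slack matrix, and Corollary 2 tells when the myopic rule suffices under box constraints.

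The defects in Theorems 1 and 2 are attained, but different steps may attain them on different right-hand sides. The bound (2.1) therefore need not give the exact approximation ratio outside the setting of Corollary 1. We do not know a comparable formula for that ratio when negative entries are allowed or the box constraints are dropped.

Theorem 4 concerns the single objective $c=\mathbf 1$. Does recognition remain hard for $(0,1,2)$-matrices if optimality is required for all admissible $c$? Likewise, Corollary 3 concerns the myopic rule with $b\ge0$. We do not know the complexity of testing the full condition of Theorem 1 on $(0,\pm1)$-matrices.
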